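\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\Mo}{M^{\mathrm{op}}}
\newcommand{\Mc}{M^{\mathrm{circ}}}
\newcommand{\No}{\CN^{\mathrm{op}}}
\newcommand{\Nc}{\CN^{\mathrm{circ}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rem}{rem}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Linear Eigenvalue Statistics of Random Band Matrices with Open Ends}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n\times n$ real symmetric random band matrices with a sharp cutoff at distance $b_n$ from the diagonal and iid entries with finite moments. We determine what happens to the linear eigenvalue statistics when this distance is measured along a line instead of a circle. For $1\ll b_n\ll n$ and a $C^1$ test function $\phi$ with polynomially bounded derivative, the statistic moves by $b_nB(\phi)+o(b_n)$, and we compute $B$ in closed form from the integrals of the powers of $\sin s/s$. For $n/b_n\to L\in[1,\infty)$, we reduce the limiting spectral distribution to $\lfloor L\rfloor+1$ scalar equations. We also express the variance in the central limit theorem, for polynomial test functions, through a determinant of order $\lfloor L\rfloor+1$. The proofs rest on the fact that the self-consistent equation of this ensemble is a Volterra lattice.
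\end{abstract}

\noindent\textbf{Keywords:} Band random matrix, linear eigenvalue statistics, boundary term, central limit theorem, Volterra lattice, orthogonal polynomials.

\section{Introduction:}

Random band matrices go back to Wigner \cite{Wig}, and they became a standard model of quantum chaos and localization with the work of Casati, Molinari and Izrailev \cite{CMI}. The transition of their eigenvectors at bandwidth $\sqrt n$ is now a theorem for large classes of ensembles \cite{YY,ER,Dro}.

A band can be defined by the circular distance between indices or by the ordinary one. In the first case all rows are alike. In the second case the matrix has two open ends, near which the rows are shorter. Bogachev, Molchanov and Pastur \cite{BMP} and Molchanov, Pastur and Khorunzhii \cite{MPK} showed that the open matrix obeys the semicircle law if $1\ll b_n\ll n$, and in general does not if $b_n$ is proportional to $n$. In the latter case the limit is described by a nonlinear integral equation. The qualitative theory of such equations is well developed \cite{AEK}, but we know of no explicit description of the limit for a general ratio $n/b_n$. Here and below $\alpha_n\ll\beta_n$ means $\alpha_n/\beta_n\to0$.

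Anderson and Zeitouni \cite{AZ} proved a Central Limit Theorem (CLT) for linear eigenvalue statistics at proportional bandwidth. Their variance is an infinite series of multiple integrals of the solution of the integral equation. For $\sqrt n\ll b_n\ll n$ the CLT is due to Li and Soshnikov \cite{LS} and to Jana, Saha and Soshnikov \cite{JSS}, who work with the circular distance. M.~Shcherbina \cite{Shc} extended it to $1\ll b_n\ll n$ and showed that the open and the circular matrix have the same limiting fluctuations, provided each statistic is centred at its own mean.

In this article we ask what the circular distance hides. The answer involves quantities that already appear in \cite{JSS} for another reason. The variance is found there by diagonalizing a bilinear form in Chebyshev polynomials, and the eigenvalues are proportional to the integrals $\gamma_k$ of the powers of $\sin s/s$. We show that the same polynomials and the same numbers give the effect of the open ends on the \emph{mean} (Theorem \ref{thm1}). This is an analogue of Kac's second term for Toeplitz matrices \cite{Kac}, with a random tree in the place of a random walk. We then treat proportional bandwidth, where we obtain both the limit law and the variance in finite terms (Theorems \ref{thm2} and \ref{thm3}).

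The closest exact results that we know are combinatorial. Bouttier, Di Francesco and Guitter \cite{BDG1,BDG2} solved the nearest neighbour version of the integral equation, which counts labelled trees, with one wall and with two. See also \cite{BM}, and \cite{BG} for an approach by continued fractions. Differentiating a self-consistent equation in the position variable is familiar from triangular matrices \cite{DH}. In our case it leads to the Volterra lattice, which was integrated by Kac and van Moerbeke \cite{KvM} and Moser \cite{Mos}. For the variance we adapt two more classical ideas. Squared eigenfunctions solve the linearization of an integrable equation \cite{GGKM}, and the Fredholm determinant of a semi-separable kernel reduces to a finite determinant \cite{GM}. Our arguments use the sharp cutoff in an essential way, and we claim nothing for other variance profiles.

We turn to the model. Let $\{w_{jk}\}_{j<k}$ and $\{w_{jj}\}$ be two independent families of iid real random variables, and put $w_{kj}=w_{jk}$. Throughout the paper their laws do not depend on $n$, all their moments are finite, and
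\[
\E[w_{jk}]=\E[w_{jj}]=0,\qquad \E[w_{jj}^2]=\sigma^2,\qquad \E[w_{jk}^2]=1,\qquad \E[w_{jk}^4]=3+\kappa_4\qquad(j\ne k).
\]
Let $b=b_n$ be positive integers tending to infinity, and let $d_n(j,k)=\min\{|j-k|,n-|j-k|\}$. The open and the circular $n\times n$ band matrices are built from the same variables:
\[
\Mo_{jk}=b^{-1/2}w_{jk}\mathbf 1_{\{|j-k|\le b\}},\qquad
\Mc_{jk}=b^{-1/2}w_{jk}\mathbf 1_{\{d_n(j,k)\le b\}}.
\]
For a test function $\phi:\R\to\R$ we write $\No_n(\phi)=\Tr\phi(\Mo)$ and $\Nc_n(\phi)=\Tr\phi(\Mc)$. The normalization is that of \cite{JSS}, so the semicircle law has the density $\rho_{sc}(E)=\sqrt{8-E^2}/(4\pi)$ on $[-2\sqrt2,2\sqrt2]$.

\section{Main Results:}

Let $U_k(2\sqrt2\cos\theta)=\sin((k+1)\theta)/\sin\theta$ be the orthonormal polynomials of $\rho_{sc}$. Define
\begin{equation}\label{beta}
\gamma_k=\frac1\pi\int_{-\infty}^{\infty}\Big(\frac{\sin s}{s}\Big)^{k+1}ds,\qquad
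\beta_j=\frac{1}{j(j+1)}\sum_{i=1}^{j}(-1)^{j-i}\,i\,\gamma_{i-1},
\end{equation}
\begin{equation}\label{B}
B(\phi)=-\sum_{j=1}^{\infty}\beta_j\int\phi(E)U_{2j}(E)\rho_{sc}(E)\,dE .
\end{equation}
The first values of $\beta_j$ are $\frac12,\frac16,\frac5{48},\frac{17}{240}$. We shall see that $\beta_j=O(j^{-3/2})$. Hence $B$ is integration against a continuous function on $[-2\sqrt2,2\sqrt2]$ with integral zero.

\begin{thm}\label{thm1}
Let $1\ll b_n\ll n$.
\begin{enumerate}[(i)]
\item If $\phi$ is a polynomial, then $\E\big|\No_n(\phi)-\Nc_n(\phi)-b_nB(\phi)\big|^2=O(1)$.
\item If $\phi$ is $C^1$ with polynomially bounded derivative, or absolutely continuous with $\phi'\in L^1(\R)$, then
\[
\E\Big|\frac{\No_n(\phi)-\Nc_n(\phi)}{b_n}-B(\phi)\Big|\to0 .
\]
\end{enumerate}
\end{thm}

In the range of bandwidths of \cite{LS,JSS}, the ends therefore give the first correction to the semicircle law. They become visible in the CLT already at $b_n\sim n^{1/3}$.

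\begin{cor}\label{cor1}
\begin{enumerate}[(i)]
\item If $\sqrt n\ll b_n\ll n$ and $\phi$ is a polynomial, then $b_n^{-1}\big(\No_n(\phi)-n\int\phi\rho_{sc}\big)\to B(\phi)$ in mean square.
\item Suppose that $w_{11}$ and $w_{12}$ have the same law, $\phi\in H^s$ with $s>2$, and $b_n^3/n\to c\in[0,\infty)$. Let $V(\phi)$ be the limiting variance in the CLT of \cite{Shc}, in our normalization. Then
\[
\sqrt{b_n/n}\,\big(\No_n(\phi)-\E\,\Nc_n(\phi)\big)\stackrel{d}{\to}N\big(\sqrt c\,B(\phi),V(\phi)\big).
\]
\end{enumerate}
\end{cor}

Now let $n/b_n\to L\in[1,\infty)$, and write $L=K+\alpha$ with $K=\lfloor L\rfloor$. Let $\nu_L$ be the limiting spectral distribution of $\Mo$ and $E_L$ the right end of its support. For an interval $I$, put
\[
(Sh)(x)=\int_{I\cap[x-1,x+1]}h(x')\,dx',\qquad m_0=1,\qquad m_{k+1}=\sum_{i=0}^k m_i\,Sm_{k-i},\qquad
r_z(x)=\sum_{k\ge0}\frac{m_k(x)}{z^{2k+1}} .
\]
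When the series converges uniformly, $r=r_z$ solves
\begin{equation}\label{qve}
\frac1{r(x)}+(Sr)(x)=z,\qquad x\in I.
\end{equation}
For $I=[0,L]$ this is the equation of \cite{MPK}, and $\int(z-E)^{-1}d\nu_L(E)=L^{-1}\int_0^Lr_z$.

We call a pair $(p,q)$ of real polynomials \emph{admissible} if the following two conditions hold.
\begin{enumerate}[(a)]
\item Their degrees are $K+1$ and $K$, each has the parity of its degree, their leading coefficients are positive, and their zeros are real, simple and strictly interlacing.
\item $q(\lambda)^2=e^{-\alpha\lambda^2}$ at the zeros of $p$, and $p(\lambda)^2=e^{(1-\alpha)\lambda^2}$ at the zeros of $q$.
\end{enumerate}
By parity, (b) consists of $K+1$ equations for $K+2$ coefficients. Given (a), it says that
\[
\Delta_{p,q}(\lambda)=\frac{e^{\alpha\lambda^2}q(\lambda)^2+e^{(\alpha-1)\lambda^2}p(\lambda)^2-1}{p(\lambda)q(\lambda)}
\]
is an entire function. For an entire function $F$ and a polynomial $P$, let $\rem_PF$ be the polynomial of degree less than $\deg P$ for which $(F-\rem_PF)/P$ is entire.

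\begin{thm}\label{thm2}
Let $L\in[1,\infty)$ and $I=[0,L]$.
\begin{enumerate}[(i)]
\item $E_L$ is the infimum of $\Delta_{p,q}'(0)$ over all admissible pairs.
\item Let $z>E_L$. Among the admissible pairs with $\Delta_{p,q}'(0)=z$, exactly one maximizes $|p'(0)+q'(0)|$. Call it $(p_z,q_z)$. Then
\[
\int\frac{d\nu_L(E)}{z-E}=\frac{(\lfloor K/2\rfloor+1)\,z-|p_z'(0)+q_z'(0)|}{L}.
\]
\item The function $r_z$ is recovered from this pair as follows. The continued fraction
\[
\frac{\lambda}{r_z(t+N-1)}-\cfrac{1}{\cfrac{\lambda}{r_z(t+N-2)}-\cfrac{1}{\ddots-\cfrac{1}{\lambda/r_z(t)}}}
\]
equals $p_z/\rem_{p_z}(e^{(\alpha-t)\lambda^2}q_z)$ for $t\in[0,\alpha]$ and $N=K+1$. It equals $-q_z/\rem_{q_z}(e^{(\alpha-t)\lambda^2}p_z)$ for $t\in[\alpha,1]$ and $N=K$.
\end{enumerate}
\end{thm}

In particular $r_z$ is piecewise a rational function of finitely many exponentials. The equations in (b) are transcendental, and we do not solve them in closed form for general $L$.

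Given $z_1,z_2>2\sqrt2$, define polynomials $P,Q$ of degrees $K+1,K$ in the variable $\zeta=\lambda^2$ by
\[
P(\lambda^2)=p_{z_1}(\lambda)p_{z_2}(\lambda),\qquad Q(\lambda^2)=q_{z_1}(\lambda)q_{z_2}(\lambda).
\]
Let $[\,\cdot\,]_+$ denote the polynomial part of a rational function. On the $(K+1)$-dimensional space of polynomials $u(\zeta)$ of degree at most $K$, define the linear map
\begin{equation}\label{T}
\CT u=\Big[\frac QP\,\rem_{\zeta P}\Big(e^{\alpha\zeta}\rem_{\zeta Q}\big(e^{(1-\alpha)\zeta}u\big)\Big)\Big]_+ .
\end{equation}

\begin{thm}\label{thm3}
Let $n/b_n\to L\in[1,\infty)$. The centred traces $\Tr(\Mo)^k-\E\Tr(\Mo)^k$, $k\ge1$, converge jointly in distribution and in moments to a centred Gaussian family. Its covariances $C_{kl}$ are given, for $z_1,z_2>2\sqrt2$, by
\[
\sum_{k,l\ge1}\frac{C_{kl}}{kl\,z_1^kz_2^l}=-2\log\det(1-\CT)+(\sigma^2-2)\int_0^L\rho+\frac{\kappa_4}{2}\int_0^L\rho\,S\rho ,
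\]
where $\rho=r_{z_1}r_{z_2}$ is given by Theorem \ref{thm2}(iii).
\end{thm}

The Gaussian limit is obtained as in \cite{AZ}. The new part is the finite determinant, which is the whole answer when $\sigma^2=2$ and $\kappa_4=0$. Let $V_L(\phi)$ be the limiting variance that Theorem \ref{thm3} gives for a polynomial $\phi$. It also determines the effect of the ends on the variance for a narrow band.

\begin{cor}\label{cor2}
If $1\ll b_n\ll n$ and $\phi$ is a polynomial of degree $d\ge1$, then
\[
\Var\No_n(\phi)-\Var\Nc_n(\phi)\to 2V_d(\phi)-V_{2d}(\phi).
\]
\end{cor}

\section{Proof of Theorem \ref{thm1}:}

The recursion for $m_k$ is the usual decomposition of a rooted plane tree at its first edge. Thus $m_k(x)$ is a sum over rooted plane trees with $k$ edges. Each tree contributes the volume of its placements in $I$ with the root at $x$ and all edges of length at most $1$. In particular $m_k$ is continuous and
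\[
0\le m_k(x)\le m_k^*:=\frac{2^k}{k+1}\binom{2k}{k}\le 8^k,
\]
with $m_k(x)=m_k^*$ when $x$ is at distance at least $k$ from the ends of $I$.

In this section $I=[0,\infty)$ and $z>2\sqrt2$, unless stated otherwise. We write $r=r_z$ and set $r=0$ outside $I$. Put
\[
r_*=\sum_{k\ge0}\frac{m_k^*}{z^{2k+1}}=\frac{z-\sqrt{z^2-8}}4,\qquad y=2r_*^2\in(0,1),\qquad\text{so that}\quad z=\frac{1+y}{r_*}.
\]
On $I$ we have $1/z\le r\le r_*$, and $r(x)\to r_*$ exponentially fast as $x\to\infty$. By \eqref{qve}, $r$ is Lipschitz on $I$ and
\begin{equation}\label{delay}
(1/r)'(x)=r(x-1)-r(x+1)\qquad\text{for a.e. }x\in I.
\end{equation}
This is the step that needs the sharp cutoff.

The proof has two ingredients. The first is a moment computation, which is proved in the appendix.

\begin{prop}\label{prop1}
Let $1\ll b\ll n$. Define a linear functional on polynomials by
\[
B_0(E^{2k+1})=0,\qquad B_0(E^{2k})=2\int_0^\infty(m_k(x)-m_k^*)\,dx .
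\]
For every polynomial $\phi$ and every $k$ the following hold.
\begin{enumerate}[(i)]
\item $\No_n(\phi)-\Nc_n(\phi)$ has mean $bB_0(\phi)+O(1)$ and variance $O(1)$.
\item $\Nc_n(\phi)$ has mean $n\int\phi\rho_{sc}+O(n/b)$ and variance $O(n/b)$.
\item The matrices $M_s=(1-s)\Mc+s\Mo$ satisfy $\E(M_s^{2k})_{ii}\le8^k+o(1)$, uniformly in $i$ and $s\in[0,1]$.
\end{enumerate}
\end{prop}

The second is the exact solution of \eqref{qve} on the half line. For $x\ge0$ let $J_x$ be the semi-infinite Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt{r(x+k)r(x+k+1)}$, $k\ge0$. Let $\eta_x$ be $r(x)$ times its spectral measure at the first basis vector.

\begin{prop}\label{prop2}
For $t\in[0,1]$, the measure $\eta_t$ is absolutely continuous, is supported on $[-2r_*,2r_*]$, and has the density
\begin{equation}\label{weight}
\frac1\pi\,e^{(t-1/2)\lambda^2}\sin\big(\theta-r_*^2\sin2\theta\big),\qquad\lambda=2r_*\cos\theta,\quad0\le\theta\le\pi.
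\end{equation}
\end{prop}

This determines $r$ completely. Indeed, $r(t)$ is the total mass of \eqref{weight}, and the products $r(t+k)r(t+k+1)$ are the recurrence coefficients of its monic orthogonal polynomials. From Proposition \ref{prop2} we shall deduce
\begin{equation}\label{sumrule}
\int_0^\infty\log\frac{r(x)}{r_*}\,dx=\frac1{4\pi}\int_{-\infty}^\infty\log\Big(1-y\,\frac{\sin s}{s}\Big)ds=-\frac14\sum_{j\ge1}\frac{\gamma_{j-1}}{j}\,y^j,
\end{equation}
and from this
\begin{equation}\label{B0}
B_0(\phi)=B(\phi)\quad\text{for every polynomial }\phi,\qquad\beta_j=O(j^{-3/2}).
\end{equation}
These statements are proved in the three subsections below. We first show that they imply the theorem.

\begin{proof}[Proof of Theorem \ref{thm1}:]
Part (i) follows from Proposition \ref{prop1}(i) and \eqref{B0}.

For (ii), put $D_n(\phi)=b^{-1}(\No_n(\phi)-\Nc_n(\phi))$ and $X=\Mo-\Mc$. For large $n$, the nonzero rows of $X$ are among the first $b$ and the last $b$, and $\E\Tr X^2=b+1$. Let $\vartheta_n$ be the expected spectral measure of $M_s$ at the $i$th basis vector, averaged over these $2b$ indices $i$ and over $s\in[0,1]$. For $\psi\in C^1$ we have $bD_n(\psi)=\int_0^1\Tr(X\psi'(M_s))\,ds$. The Cauchy--Schwarz inequality gives
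\[
\E|D_n(\psi)|\le2\Big(\int\psi'^2\,d\vartheta_n\Big)^{1/2}.
\]
By Proposition \ref{prop1}(iii), $\limsup_n\int_{|E|>3}|E|^a\,d\vartheta_n\le3^{a-2k}8^k$ whenever $2k\ge a$. Letting $k\to\infty$, we see that this upper limit is zero. Hence, if $\psi'$ is polynomially bounded,
\[
\limsup_{n}\E|D_n(\psi)|\le2\sup_{[-3,3]}|\psi'| .
\]
Since $B$ vanishes on constants, we also have $|B(\psi)|\le C\int_{-3}^3|\psi'|$. Apply both bounds to $\psi=\phi-\phi_1$, where $\phi_1$ is a polynomial with $\phi_1'$ uniformly close to $\phi'$ on $[-3,3]$. Together with (i), this proves the $C^1$ case.

Finally, $X$ has rank at most $2b$, so the eigenvalue counting functions of the two matrices differ by at most $2b$. Therefore $|D_n(\psi)|\le2\|\psi'\|_{L^1}$. The remaining case follows by approximating $\phi'$ in $L^1$ by continuous functions with compact support.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}:]
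Part (i) follows from Theorem \ref{thm1}(i) and Proposition \ref{prop1}(ii), since $n/b\ll b$.

For (ii) we apply \cite[Theorem 1]{Shc} to $\Mo/\sqrt2$, whose profile is $\frac12\mathbf 1_{[-1,1]}$. For iid entries with $4+\epsilon$ moments, $\phi\in H^s$ with $s>2$, and $1\ll b\ll n$, it states that $\sqrt{b/n}\,(\No_n(\phi)-\E\No_n(\phi))$ converges in distribution to $N(0,V(\phi))$. Such a $\phi$ has a bounded continuous derivative. So Theorem \ref{thm1}(ii) gives $\sqrt{b/n}\,(\E\No_n(\phi)-\E\Nc_n(\phi))=\sqrt{b^3/n}\,(B(\phi)+o(1))$.
\end{proof}

\subsection{Proof of Proposition \ref{prop2}:}

Fix $\lambda>2r_*$ and define $\omega\in(0,1)$ by $\lambda=r_*(\omega+1/\omega)$. Since $\|J_x\|\le2r_*$, the function
\[
g(x)=\int\frac{d\eta_x(\lambda')}{\lambda-\lambda'}=r(x)\,\big((\lambda-J_x)^{-1}\big)_{00}
\]
is well defined and Lipschitz on $I$. If $r$ is replaced by the constant $r_*$, it becomes $\omega$. Comparing Neumann series, we get $0<g\le\omega$ and $g(x)\to\omega$ as $x\to\infty$. Write $r_\pm=r(x\pm1)$ and $g_+=g(x+1)$. The Schur complement formula gives
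\begin{equation}\label{cf}
\frac1g=\frac\lambda r-g_+,\qquad\text{that is,}\qquad rgg_+=\lambda g-r .
\end{equation}

We claim that for a.e.\ $x\ge0$,
\begin{equation}\label{riccati}
g'=\lambda^2g-\lambda r-\lambda r_-g^2 .
\end{equation}
Let $\delta(x)$ be the left side minus the right side. It is essentially bounded. By \eqref{delay} and \eqref{cf},
\begin{align*}
g'=g^2(\lambda r_+-\lambda r_-+g_+')
&=g^2\big(\delta(x+1)-\lambda r_-+\lambda g_+(\lambda-rg_+)\big)\\
&=g^2\delta(x+1)-\lambda r_-g^2+\lambda(\lambda g-r).
\end{align*}
So $\delta(x)=g(x)^2\delta(x+1)$. Since $g\le\omega<1$, this forces $\delta=0$.

By \eqref{cf}, equation \eqref{riccati} can be written as
\[
(\log g)'(x)=\lambda r(x)g(x+1)-\lambda r(x-1)g(x).
\]
The right side telescopes, and $r$ vanishes on the negative axis. Integrating over $[0,\infty)$ we find $\log\omega-\log g(0)=\lambda r_*\omega$, or
\[
g(0)=\omega\,e^{-r_*^2(1+\omega^2)} .
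\]
As a function of $\lambda$, the right side is analytic off $[-2r_*,2r_*]$ and continuous up to either side of this interval. At $\lambda=2r_*\cos\theta+i0$ we have $\omega=e^{-i\theta}$ and $r_*^2(1+\cos2\theta)=\lambda^2/2$. The Stieltjes inversion formula now gives \eqref{weight} for $t=0$.

For $x=t\in(0,1)$ we have $r_-=0$, so \eqref{riccati} is linear. Integrate it in $t$ and expand in powers of $1/\lambda$. The moments $\mu_j(t)$ of $\eta_t$ then satisfy $\mu_j'=\mu_{j+2}$. Since $|\mu_j|\le r_*(2r_*)^j$, Taylor's formula gives $\mu_j(t)=\sum_i\mu_{j+2i}(0)t^i/i!$. Thus $d\eta_t=e^{t\lambda^2}d\eta_0$, which completes the proof. \qed

\subsection{Proof of equation \eqref{sumrule}:}

We use Szeg\H o's theorem \cite[Theorem 12.7.1]{Sze} in the following form. Suppose that a probability measure on $[-2,2]$ has a density $v$ with $\int_0^\pi\log v(2\cos\theta)\,d\theta>-\infty$. Then the off-diagonal entries $a_k$ of its Jacobi matrix satisfy
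\[
\sum_k\log a_k^2=\frac1\pi\int_0^\pi\log\frac{\pi v(2\cos\theta)}{\sin\theta}\,d\theta .
\]
The map $\theta\mapsto\theta-r_*^2\sin2\theta$ sends $[0,\pi]$ onto itself with derivative at least $1-y>0$. So the theorem applies to $J_t/r_*$, for which $v$ is $r_*/r(t)$ times \eqref{weight}. The term $\log(r_*/r(t))$ occurs on both sides and cancels. What remains is
\[
2\sum_{k\ge0}\log\frac{r(t+k)}{r_*}=(2t-1)r_*^2+\frac1\pi\int_0^\pi\log\frac{\sin(\theta-r_*^2\sin2\theta)}{\sin\theta}\,d\theta .
\]
Integration over $t\in[0,1]$ turns the left side into $2\int_0^\infty\log(r/r_*)$ and removes the first term on the right. By Euler's product for the sine,
\[
\frac{\sin(\theta-r_*^2\sin2\theta)}{\sin\theta}=\lim_{N\to\infty}\prod_{|k|\le N}\Big(1-\frac{r_*^2\sin2\theta}{\theta+k\pi}\Big)
\]
uniformly on $(0,\pi)$. With $s=2(\theta+k\pi)$, the $k$th factor is $1-y\sin s/s$, and the ranges of $s$ tile the real line. This proves the first equality in \eqref{sumrule}, the integral being improper. The second follows by expanding the logarithm. \qed

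\subsection{Proof of equation \eqref{B0}:}

Put $A(z)=2\int_0^\infty(r-r_*)$ and $\Lambda(z)=2\int_0^\infty\log(r/r_*)$. We first show that
\begin{equation}\label{euler}
2\Lambda'(z)=zA'(z)-A(z).
\end{equation}
For this step take $I=[0,L]$. Differentiate \eqref{qve} in $z$, multiply by $r$ and integrate over $I$. Since $S$ is symmetric and $Sr=z-1/r$, we get
\[
2\,\partial_z\int_0^L\log r=z\,\partial_z\int_0^Lr-\int_0^Lr .
\]
The constant $r_*$ satisfies the same identity. Subtract the two and expand in powers of $1/z$. Each coefficient involves only finitely many $m_k$. For large $L$ it is therefore the sum of two equal half line contributions, one from each end. This gives \eqref{euler}.

The series $A$ is odd in $1/z$ and is $O(z^{-3})$, so we can write $A=-r_*\sum_{j\ge1}d_jy^j$. Take $r_*$ as the variable, with $dz=-(1-y)r_*^{-2}dr_*$. By \eqref{sumrule},
\[
2\,d\Lambda=-2\sum_{j\ge1}\gamma_{j-1}y^j\,\frac{dr_*}{r_*},\qquad
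z\,dA-A\,dz=-2\sum_{j\ge1}d_j\,(j+1+jy)\,y^j\,\frac{dr_*}{r_*}.
\]
Hence $(j+1)d_j+(j-1)d_{j-1}=\gamma_{j-1}$. Multiplying by $j$ and taking alternating sums gives $d_j=\beta_j$.

As series in $1/z$ we have $A(z)=B_0\big((z-E)^{-1}\big)$ and $(z-E)^{-1}=r_*\sum_kU_k(E)y^{k/2}$. Therefore $B_0(U_{2j})=-\beta_j$ for $j\ge1$, and $B_0$ vanishes on the other $U_k$. This is the first claim in \eqref{B0}.

For the second, let $u=\sin s/s\in[-\frac14,1]$. Summing the geometric series gives
\[
\Big|\sum_{i=2}^ji(-u)^i\Big|\le C\big(u^2+j|u|^{j+1}\big).
\]
Since $\int|u|^{j+1}ds=O(j^{-1/2})$, we obtain $j(j+1)\beta_j=O(\sqrt j)$. \qed

\section{Proof of Theorem \ref{thm2}:}

From now on $I=[0,L]$. Let $r$ be any positive continuous solution of \eqref{qve}. It again satisfies \eqref{delay}. So the functions $r_k(t)=r(t+k)$ solve
\begin{equation}\label{lattice}
(1/r_k)'=r_{k-1}-r_{k+1}\quad(0\le k<N),\qquad r_{-1}=r_N=0,
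\end{equation}
with $N=K+1$ for $0<t<\alpha$ and with $N=K$ for $\alpha<t<1$.

The products $a_k=r_kr_{k+1}$ satisfy the Volterra equations $a_k'=a_k(a_{k+1}-a_{k-1})$, which conserve $\sum a_k$. Since $(\log r_k)'=a_k-a_{k-1}$, positive initial data for \eqref{lattice} give a positive solution for all $t$.

Define polynomials $\pi_k=\pi_k(t)$ in $\lambda$ by
\begin{equation}\label{rec}
\pi_{-1}=0,\qquad\pi_0=1,\qquad\pi_{k+1}=\frac{\lambda}{r_k}\pi_k-\pi_{k-1}\quad(0\le k<N).
\end{equation}
We call $\pi_k$ the continuant of $r_0,\dots,r_{k-1}$. It is the determinant of the tridiagonal matrix with diagonal entries $\lambda/r_i$ and off-diagonal entries $1$. Part (i) of the next lemma is a form of the classical integration of the lattice \cite{KvM,Mos}. Part (ii) is the key to Theorem \ref{thm3}.

\begin{lem}\label{lem}
Let $(r_k)$ and $(\tilde r_k)$ be positive solutions of \eqref{lattice}, with continuants $\pi_k$ and $\tilde\pi_k$.
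\begin{enumerate}[(i)]
\item $\pi_N$ does not depend on $t$, and $\partial_t\big(e^{t\lambda^2}\pi_{N-1}\big)=\lambda\,r_{N-1}e^{t\lambda^2}\pi_N$.
\item $\Pi_k=\pi_k\tilde\pi_k$ is a polynomial of degree $k$ in $\zeta=\lambda^2$, and
\[
\partial_t\big(e^{t\zeta}\Pi_k\big)=r_k\tilde r_k\,e^{t\zeta}\,(\Pi_{k+1}-\Pi_{k-1}),\qquad0\le k<N.
\]
\end{enumerate}
\end{lem}

\begin{proof}
We show by induction that $\partial_t\pi_k=-\lambda r_k\pi_{k-1}$ for $0\le k\le N$. This is clear for $k=0,1$. For $k\ge1$,
\[
\partial_t\pi_{k+1}=\lambda(r_{k-1}-r_{k+1})\pi_k-\lambda^2\pi_{k-1}+\lambda r_{k-1}\pi_{k-2}=-\lambda r_{k+1}\pi_k,
\]
because $r_{k-1}(\pi_k+\pi_{k-2})=\lambda\pi_{k-1}$. The cases $k=N$ and $k=N-1$, with \eqref{rec}, give (i). For (ii), note that $\pi_k$ has degree and parity $k$, and that
\[
r_k\tilde r_k\Pi_{k+1}=(\lambda\pi_k-r_k\pi_{k-1})(\lambda\tilde\pi_k-\tilde r_k\tilde\pi_{k-1})=\zeta\Pi_k+\partial_t\Pi_k+r_k\tilde r_k\Pi_{k-1}.\qedhere
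\]
\end{proof}

\subsection{From a solution to an admissible pair:}

Given $r$, put $p=\pi_{K+1}(\alpha)$ and $q=\pi_K(\alpha)$. Condition (a) holds because of the three-term recurrence. By Lemma \ref{lem}, $\pi_{K+1}(t)=p$ on $[0,\alpha]$ and $\pi_K(t)=q$ on $[\alpha,1]$.

Since $r_k(1)=r_{k+1}(0)$, the sequences $\pi_k(0)$ and $\pi_{k-1}(1)$ satisfy the same recurrence in $k$. Their Wronskian is constant, which gives
\begin{equation}\label{wronskian}
q\,\pi_K(0)-p\,\pi_{K-1}(1)=1.
\end{equation}
Integrate Lemma \ref{lem}(i) over $[0,\alpha]$ and over $[\alpha,1]$, and use $\pi_{K-1}(\alpha)=\lambda q/r(L)-p$. We get
\begin{align*}
\pi_K(0)&=e^{\alpha\lambda^2}q-\lambda p\int_K^Le^{(x-K)\lambda^2}r(x)\,dx,\\
\pi_{K-1}(1)&=e^{(\alpha-1)\lambda^2}\Big(\frac{\lambda q}{r(L)}-p\Big)+\lambda q\int_{L-1}^Ke^{(x-K)\lambda^2}r(x)\,dx .
\end{align*}
Substitution in \eqref{wronskian} yields
\[
\Delta_{p,q}(\lambda)=\lambda\Big(\frac{e^{(\alpha-1)\lambda^2}}{r(L)}+\int_{L-1}^Le^{(x-K)\lambda^2}r(x)\,dx\Big).
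\]
This function is entire, so $(p,q)$ is admissible. By \eqref{qve} at $x=L$, we have $\Delta_{p,q}'(0)=z$.

Let $m=\lfloor K/2\rfloor+1$. The odd member of the pair is $\pi_{2m-1}(\alpha)$. By \eqref{rec}, its coefficient of $\lambda$ is $(-1)^{m-1}\sum_{j=0}^{m-1}1/r(\alpha+2j)$. The intervals $[\alpha+2j-1,\alpha+2j+1]$, $0\le j<m$, cover $[0,L]$ without overlap. Summing \eqref{qve} over their centres gives
\begin{equation}\label{integral}
\int_0^Lr=mz-|p'(0)+q'(0)| .
\end{equation}

Lemma \ref{lem}(i) also shows that $\pi_K(t)=\rem_p(e^{(\alpha-t)\lambda^2}q)$ on $[0,\alpha]$, and that $\pi_{K-1}(t)=-\rem_q(e^{(\alpha-t)\lambda^2}p)$ on $[\alpha,1]$. The continued fraction in Theorem \ref{thm2}(iii) is $\pi_N/\pi_{N-1}$. So the formulas stated there hold for $r$ and its pair.

\subsection{From an admissible pair to a solution:}

Let $(p,q)$ be admissible. By (a), Euclidean division gives $p=(\lambda/r_0)q-q_1$, where $r_0>0$ and $(q,q_1)$ satisfies (a) with the degrees lowered by one. Continuing, we obtain $r_0,\dots,r_K>0$ and $c>0$ such that $p=c\pi_{K+1}$ and $q=c\chi_K$. Here $\chi_k$ is the continuant of $r_1,\dots,r_k$. An even continuant equals $\pm1$ at $\lambda=0$, so (b) at $\lambda=0$ gives $c=1$. As before, $q\pi_K-p\chi_{K-1}=1$.

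Solve \eqref{lattice} on $[0,\alpha]$ with $N=K+1$ and these initial data. At each of the $K+1$ zeros of $p$, Lemma \ref{lem}(i) and (b) give
\[
\pi_K(\alpha)=e^{-\alpha\lambda^2}\pi_K(0)=e^{-\alpha\lambda^2}/q=q .
\]
Hence $\pi_K(\alpha)=q$ identically. Now discard $r_K$ and continue on $[\alpha,1]$ with $N=K$. Then $\pi_K(1)=q=\chi_K$. At each of the $K$ zeros of $q$,
\[
\pi_{K-1}(1)=e^{(\alpha-1)\lambda^2}\pi_{K-1}(\alpha)=-e^{(\alpha-1)\lambda^2}p=-1/p=\chi_{K-1}.
\]
Hence $\pi_{K-1}(1)=\chi_{K-1}$ identically.

The last two continuants determine the whole sequence by Euclidean division. So $r_k(1)=r_{k+1}(0)$ for $0\le k<K$, and $r(t+k)=r_k(t)$ defines a positive continuous function on $[0,L]$. By \eqref{lattice}, $1/r+Sr$ is constant. Thus $r$ solves \eqref{qve} for some $z>0$, and its pair is $(p,q)$.

\subsection{Choosing the solution:}

Let $r$ be a positive continuous solution of \eqref{qve}, so that $zr=1+r\,Sr$. By induction, $r$ dominates every partial sum of the series $r_z$. Hence this series converges and $r_z\le r$. The measure $\nu_L$ is symmetric with even moments $L^{-1}\int_0^Lm_k$, so it follows that $z\ge E_L$.

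Conversely, let $z>E_L$. By Proposition \ref{prop3}(i) below, for each $x$ the numbers $m_k(x)$ are the even moments of a symmetric probability measure on $[-2\sqrt2,2\sqrt2]$. The average of these measures over $x$ is $\nu_L$. So $m_k(x)\le E_L^{2k}$ for a.e.\ $x$, and then for all $x$ by continuity. Therefore $r_z$ is a positive continuous solution. It is the smallest one, and hence the only one that minimizes $\int_0^Lr$.

We have shown that the admissible pairs with $\Delta'_{p,q}(0)=z$ are exactly the pairs of the positive continuous solutions of \eqref{qve}. This proves (i). Part (ii) follows from \eqref{integral}, with $(p_z,q_z)$ the pair of $r_z$. Part (iii) was proved above. \qed

\section{Proof of Theorem \ref{thm3}:}

Let $\rho=r_{z_1}r_{z_2}$, extended by zero outside $I=[0,L]$. The operator $\rho S$ on $L^2(I)$ is Hilbert--Schmidt. Its norm is less than $1$, since $\sup\rho<\frac12$ and $\|S\|\le2$. Put $\tau_1=\int_0^L\rho$ and $\tau_j=\Tr(\rho S)^j$ for $j\ge2$. Note that $\tau_2=\int_0^L\rho\,S\rho$. The following proposition is the form that the results of \cite{MPK,AZ} take for our ensemble. We derive it in the appendix.

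\begin{prop}\label{prop3}
Let $n/b\to L\in[1,\infty)$.
\begin{enumerate}[(i)]
\item If $i/b\to x$, then $\E((\Mo)^{2k})_{ii}\to m_k(x)$ and $\E((\Mo)^{2k+1})_{ii}\to0$.
\item The centred traces converge jointly in moments to a centred Gaussian family, with
\[
\sum_{k,l\ge1}\frac{C_{kl}}{kl\,z_1^kz_2^l}=2\sum_{j\ge1}\frac{\tau_j}{j}+(\sigma^2-2)\tau_1+\frac{\kappa_4}2\tau_2 .
\]
\end{enumerate}
\end{prop}

It therefore suffices to prove
\begin{equation}\label{det}
\exp\Big(-\sum_{j\ge1}\frac{\tau_j}j\Big)=\det(1-\CT).
\end{equation}

\subsection{Reduction to a linear differential system:}

Extend $h\in L^2(I)$ by zero. For $\xi=(\xi_1,\dots,\xi_{K+1})$ put $\xi_{-1}=\xi_0=0$. Write points of $I$ as $k+t$ with $t\in[0,1)$, and define
\begin{gather*}
F_0h=\Big(\int_0^kh\Big)_{k=1}^{K+1},\qquad(F_1\xi)(k+t)=\xi_{k+1}-\xi_{k-1},\\
(Wh)(k+t)=\int_0^t\big(h(k+1+s)-h(k-1+s)\big)\,ds .
\end{gather*}
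Then $S=W+F_1F_0$ and $\Tr(\rho F_1F_0)=\tau_1$. The Hilbert--Schmidt operator $\rho W$ has a bounded kernel that is triangular in the variable $t$. So it is quasinilpotent, and its regularized determinant $\det_2(1-\rho W)$ equals $1$.

If $X$ is Hilbert--Schmidt, $1-X$ is invertible and $Y$ has finite rank, then
\[
{\det}_2(1-X-Y)={\det}_2(1-X)\,\det\big(1-(1-X)^{-1}Y\big)\,e^{\Tr Y}.
\]
This is immediate for trace class $X$ and extends by continuity. The left side of \eqref{det} is $e^{-\tau_1}\det_2(1-\rho S)$. Taking $X=\rho W$ and $Y=\rho F_1F_0$, we see that it equals
\begin{equation}\label{finite}
\det\big(1-F_0(1-\rho W)^{-1}\rho F_1\big),
\end{equation}
a determinant on $\R^{K+1}$.

Given $\xi$, let $h=(1-\rho W)^{-1}\rho F_1\xi$, and put $H_k(t)=\xi_k+\int_0^th(k+s)\,ds$ for $-1\le k\le K+1$. The equation $h=\rho(F_1\xi+Wh)$ becomes
\begin{equation}\label{linear}
H_k'(t)=\rho(k+t)\big(H_{k+1}(t)-H_{k-1}(t)\big),\quad H_k(0)=\xi_k\qquad(0\le k\le K),
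\end{equation}
with $H_{-1}=0$ and $H_{K+1}=\xi_{K+1}$.

The $(k+1)$st entry of $\xi-F_0h$ is $\xi_{k+1}-\sum_{i=0}^k(H_i(1)-\xi_i)$. Subtracting from each entry the preceding one is an operation of determinant $1$, and it turns this entry into $\xi_{k+1}-H_k(1)$. Hence \eqref{finite} equals $\det(1-\Phi)$, where
\[
\Phi\xi=\big(H_0(1),\dots,H_K(1)\big).
\]

\subsection{Solving the system \eqref{linear}:}

Let $\pi_k$ and $\tilde\pi_k$ be the continuants of $r_{z_1}$ and $r_{z_2}$, and let $\Pi_k=\pi_k\tilde\pi_k$. Then $\Pi_{K+1}(t)=P$ on $[0,\alpha]$ and $\Pi_K(t)=Q$ on $[\alpha,1]$. We first relate $t=0$ to $t=1$ by showing
\begin{equation}\label{shift}
\Big[\frac QP\,\Pi_k(0)\Big]_+=\Pi_{k-1}(1),\qquad0\le k\le K+1.
\end{equation}
The polynomials $q_{z_1}\pi_k(0)-p_{z_1}\pi_{k-1}(1)$ satisfy the three-term recurrence in $k$. They equal $0$ for $k=K+1$, and they equal $1$ for $k=K$ by \eqref{wronskian}. So for $k\le K$ they have degree $K-k$. Therefore
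\[
\frac{q_{z_1}}{p_{z_1}}\,\pi_k(0)=\pi_{k-1}(1)+O(\lambda^{-k-1})\qquad(\lambda\to\infty).
\]
Multiply this by the same relation for $z_2$. The error in the product is $O(\lambda^{-2})=O(1/\zeta)$, which proves \eqref{shift}.

The polynomials $\Pi_0(1),\dots,\Pi_K(1)$ form a basis of the polynomials in $\zeta$ of degree at most $K$. Identify $\xi$ with the linear functional $\ell$ on this space given by $\ell(\Pi_k(1))=\xi_{k+1}$. Define
\[
\ell_1(u)=\ell\big([uQ/P]_+\big)\quad(\deg u\le K+1),\qquad
\ell_2(u)=\ell_1\big(\rem_{\zeta P}(e^{\alpha\zeta}u)\big)\quad(\deg u\le K).
\]
We claim that the solution of \eqref{linear} is
\[
H_k(t)=\begin{cases}
\ell_1\big(\rem_{\zeta P}(e^{t\zeta}\Pi_k(t))\big),&0\le t\le\alpha,\quad k\le K+1,\\[2pt]
\ell_2\big(\rem_{\zeta Q}(e^{(t-\alpha)\zeta}\Pi_k(t))\big),&\alpha\le t\le1,\quad k\le K.
\end{cases}
\]
By \eqref{shift} the initial values are correct, and the two expressions agree at $t=\alpha$. On $[0,\alpha]$ the function $H_{K+1}$ is constant, because $\rem_{\zeta P}(e^{t\zeta}P)=P$. For the same reason $H_K$ is constant on $[\alpha,1]$, as it must be, since $\rho(K+t)=0$ for $t>\alpha$. All the other equations follow by applying a fixed linear functional to Lemma \ref{lem}(ii). This proves the claim.

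At $t=1$ we obtain $H_k(1)=\ell(\CT\,\Pi_k(1))$, with $\CT$ as in \eqref{T}. Thus $\Phi$ is the transpose of $\CT$. This proves \eqref{det} and Theorem \ref{thm3}. \qed

\section{Appendix}

We expand traces as sums over closed walks, and group walks, or tuples of walks, into classes that differ only by a relabelling of the vertices. Each class has a graph $\Gamma$, possibly with loops, with $v$ vertices. It contributes $b^{-(\text{total length})/2}$, times a constant depending on the moments of the entries, times the number of injective placements of $\Gamma$ in $\{1,\dots,n\}$ with all edges inside the band. We denote this number by $N^{\mathrm{op}}_\Gamma$ or $N^{\mathrm{circ}}_\Gamma$.

The following facts concern only the classes with a nonzero constant, and are the same as for Wigner matrices. See \cite[Sections 2.1.3, 2.1.4 and 2.1.7]{AGZ} and \cite{AZ}.

\begin{enumerate}[(W1)]
\item In the mean of a trace of order $k$, either $v\le k/2$, or $v=k/2+1$ and the walk is the contour of a rooted plane tree. In the second case the constant is $1$.
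\item In the covariance of traces of orders $k$ and $l$, the graph is connected, has at most $(k+l)/2$ edges, and has $v\le(k+l)/2$. There are two kinds of classes with $v=(k+l)/2$. In the first, the walks are contours of two trees that are glued along one edge. In the second, $\Gamma$ has exactly one cycle, possibly a loop. Each walk goes round it once, and every other edge is used twice by one of the walks.
\item In a joint moment of centred traces, $v$ is at most half the total length. Equality holds only if the walks split into pairs, each of which forms a component of $\Gamma$ of one of the two kinds in (W2).
\end{enumerate}

For connected $\Gamma$, let $\Omega_\Gamma$ be the set of $(x_1,\dots,x_v)\in\R^v$ with $x_1=0$ and $|x_i-x_j|\le1$ along all edges. Put
\[
R_\Gamma=\int_{\Omega_\Gamma}\big(\max_ix_i-\min_ix_i\big)\,dx_2\cdots dx_v .
\]
If $n>2vb$, every placement of $\Gamma$ on the circle lifts to a placement in $\mathbb Z$. A placement in $\mathbb Z$ of diameter $D$ has $n$ translates on the circle and $n-D$ translates in $\{1,\dots,n\}$. Summing over placements modulo translation, we get
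\begin{equation}\label{count}
N^{\mathrm{circ}}_\Gamma=nb^{v-1}\big(|\Omega_\Gamma|+O(1/b)\big),\qquad
N^{\mathrm{op}}_\Gamma-N^{\mathrm{circ}}_\Gamma=-b^v\big(R_\Gamma+O(1/b)\big).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop1}:]
A tree with shape in $\Omega_\Gamma$ and root at $x\ge0$ leaves the half line exactly when $x<-\min_ix_i$. By reflection symmetry, $B_0(E^{2k})=-\sum R_\Gamma$, summed over rooted plane trees with $k$ edges. The means in (i) and (ii) now follow from (W1) and \eqref{count}. The variance in (ii) follows from (W2) and \eqref{count}.

The difference $\Tr(\Mc)^k-\Tr(\Mo)^k$ is the sum over those circular walks that use an entry with $|i-j|>b$. Such a walk visits one of the first $b$ indices. In its variance, a class of pairs therefore has $O(b^v)$ placements, and $v\le k$ by (W2). This gives the variance in (i).

For (iii), use (W1) with the first vertex fixed at $i$. Each entry of $M_s$ is an entry of $\Mc$ multiplied by a number in $[0,1]$. So the trees contribute at most $m_k^*$, and the other classes contribute $O(1/b)$.
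\end{proof}

\begin{proof}[Proof of Proposition \ref{prop3}:]
Now $b^{-v}N^{\mathrm{op}}_\Gamma$ converges to the volume $\mathrm{Vol}_L(\Gamma)$ of the placements of $\Gamma$ in $[0,L]$ with edges of length at most $1$. The analogous statement holds with one vertex fixed, so (W1) gives (i). The volume factorizes over components. Hence (W3) gives Wick's formula for the limiting joint moments, and $C_{kl}$ is a sum over the two kinds of classes in (W2).

Consider the classes with a cycle of length $j\ge3$, and mark one of its $j$ vertices. A marked class is specified by the following data: two rooted plane trees at each vertex of the cycle, one for each walk; one of $2$ relative orientations; and one of $kl$ pairs of starting times. Summing over the tree of the first walk at a vertex placed at $x$, together with the following step along the cycle, gives the factor $r_{z_1}(x)$. The second walk gives $r_{z_2}(x)$. These classes thus contribute $2\tau_j/j$ to the generating function.

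For a loop there is no choice of orientation and the constant is $\sigma^2$, which gives $\sigma^2\tau_1$. For two trees glued along an edge, there are two vertices to mark and no choice of orientation. The constant is $\Var(w_{12}^2)=2+\kappa_4$, which gives $(2+\kappa_4)\tau_2/2$. All terms are nonnegative, so the order of summation is immaterial. Adding them gives (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}:]
Write $V_L(\phi)=\sum c_\Gamma\mathrm{Vol}_L(\Gamma)$, a finite sum over the two kinds of classes in (W2), with $c_\Gamma$ independent of $L$. By (W2) and \eqref{count}, the difference of the variances tends to $-\sum c_\Gamma R_\Gamma$. Each of these graphs has at most $d$ edges. So $\mathrm{Vol}_L(\Gamma)=L|\Omega_\Gamma|-R_\Gamma$ for $L\ge d$, and $2\mathrm{Vol}_d(\Gamma)-\mathrm{Vol}_{2d}(\Gamma)=-R_\Gamma$.
\end{proof}

\section{Some examples}

Give the edges of a tree independent displacements, uniform on $[-1,1]$, and call the diameter of the resulting set of positions its range. Expanding $E^{2k}$ in the polynomials $U_{2j}$ turns \eqref{B0} into
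\[
\sum_{\text{rooted plane trees with $k$ edges}}\E[\text{range}]=\sum_{j=1}^k\frac{2j+1}{k+j+1}\binom{2k}{k-j}\beta_j .
\]
The first cases can be checked by hand. The paths with one, two and three edges have mean ranges $\frac12$, $\frac56$ and $\frac{53}{48}$, and the star with three edges has mean range $\frac{17}{16}$. For $k=1,2,3$ the identity reads
\[
\tfrac12=\beta_1,\qquad2\cdot\tfrac56=3\beta_1+\beta_2,\qquad3\cdot\tfrac{53}{48}+2\cdot\tfrac{17}{16}=9\beta_1+5\beta_2+\beta_3,
\]
in agreement with \eqref{beta}.

For $1\le L<2$, where \eqref{qve} can also be solved directly, the admissible pairs are $p=\lambda^2/a-1$ and $q=\lambda a^{-1/2}e^{-\alpha a/2}$ with $a>0$. For small $a$, Theorem \ref{thm2} gives
\[
z=\frac{(2+(1-\alpha)a)e^{\alpha a/2}-e^{-\alpha a/2}}{\sqrt a},\qquad
\int\frac{d\nu_L(E)}{z-E}=\frac{4\sinh(\alpha a/2)+(1-\alpha)ae^{\alpha a/2}}{L\sqrt a}.
\]
At $\alpha=0$ this is the semicircle law on $[-2,2]$. In that case $\CT$ sends both $1$ and $\zeta$ to the constant $\sqrt{a_1a_2}$. So $\det(1-\CT)=1-\sqrt{a_1a_2}$, and Theorem \ref{thm3} reduces to the known covariance for Wigner matrices.

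\end{document}
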